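# Short proofs on trees and learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merkle and Stephan characterized FIN-, EX- and BC-learning by isolated branches on effective sequences of trees, and proved that an index of a tree isolating the target function increases the power of EX-learning. We give simpler proofs of both results. The three characterizations come from one explicit construction, which sorts functions by the last error of a predictor. The result on additional information comes from a finite-extension argument that needs no degree theory. This argument proves more, since the separating class is not even in BC.

## 1. Introduction

In the model of inductive inference that goes back to Gold [5], a machine reads longer and longer prefixes of a recursive function and guesses programs for it. The learning is behaviorally correct (BC) if all but finitely many guesses compute the function. It is explanatory (EX) if, in addition, the guesses are eventually constant. It is finite (FIN) if the first guess is already correct and is never changed.

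Merkle and Stephan [7] obtained two main results on these models. The first [7, Theorems 3.1–3.3] describes the learnable classes of each model in terms of isolated branches on uniformly strongly recursive sequences of trees. The second [7, Theorem 8.1] concerns a setting studied by Case et al. [3], in which the learner also gets an index of a tree on which the target is isolated. It states that this information makes some class outside EX learnable in the sense of EX. We prove both results in full, together with the characterization of team learning that follows from the first. The only earlier proofs known to us are those of Merkle and Stephan.

The characterizations are proved in [7] by three separate constructions of strongly co-r.e. trees and a lemma that converts these into strongly recursive trees. The case of EX also uses padding, and the case of BC uses Podnieks' description of BC by prediction [8]. We use one construction, which yields strongly recursive trees directly. Its main ingredients are due to Merkle and Stephan. They sort functions by a last error in the case of BC, and they remark that EX can be treated similarly [7, Remark 3.4]. They also prune a tree by running a predictor for a time bounded by the norm of the node [7, Theorem 7.4]. The predictor attached to a learner is Podnieks'. We combine these ideas and let the predictor err deliberately at each mind change of a FIN- or EX-learner. The three models then become cases of one argument, and the co-r.e. trees, the conversion lemma and the padding disappear.

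For additional information the saving is larger. The proof in [7] adapts a construction of Kummer and Stephan [6]. It uses an r.e. set whose complement has a dominating principal function, high degrees, a construction with three kinds of stages, the Low Basis Theorem, and the $\Sigma_2$-completeness of finiteness. We keep one idea from it, namely that some finitely supported targets should be isolated only on trees with large indices. We insert this idea into the classical diagonalization against a learner, familiar from the non-union theorem [1,2,4]. If the diagonalization gets stuck at length $\ell$, we continue with a function that none of the first $\ell$ trees isolates. The index of any isolating tree then tells the learner how far to follow the diagonalization before trusting it.

Apart from universal machines and the s-m-n theorem, the only result used without proof is König's Lemma: an infinite, finitely branching tree has an infinite branch.

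## 2. Notation and two basic facts

Functions map $\mathbb N$ to $\mathbb N$ and are total unless called partial. The partial recursive functions are $\varphi_0,\varphi_1,\dots$. Strings are finite sequences of natural numbers, $\lambda$ is the empty string, and $|\sigma|$ is the length of $\sigma$. The symbols $\preceq$ and $\prec$ denote prefix and proper prefix. Two strings are *compatible* if one is a prefix of the other. The *norm* $\|\sigma\|$ is the length of $\sigma$ plus the sum of its entries. There are only finitely many strings of each norm.

A *learner* is a recursive map from strings to $\mathbb N\cup\{?\}$, where ? means that no guess is made. A FIN-learner for $f$ outputs ? on finitely many initial prefixes of $f$, and one fixed index of $f$ on all longer ones. Taking learners to be total costs nothing. A partial learner can be replaced by one that, on input $\rho$, runs it for $|\rho|$ steps in all on the successive prefixes of $\rho$ and repeats the last output obtained, or outputs ? if there is none.

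A *tree* is a possibly empty set of strings closed under prefixes. The following notions are those of [7].

**Definition 2.1.** Let $T$ be a tree.

- A function $f$ is *on* $T$ if $T$ contains every prefix of $f$.
- The function $f$ is *isolated on $T$ above $\sigma$* if it is the unique function on $T$ extending $\sigma$, and every $\tau\succeq\sigma$ has only finitely many immediate successors in $T$. It is *isolated on $T$* if this holds for some $\sigma$.
- Put $\mathrm{Cl}[T]=\{\tau z:\tau y\in T\text{ for some }y\ge z\}$. A *strongly recursive index* of $T$ is a program deciding both $T$ and $\mathrm{Cl}[T]$. A sequence $T_0,T_1,\dots$ is *uniformly strongly recursive* if such an index of $T_n$ can be computed from $n$.

The first fact is standard and leads from trees to programs; compare [7, Lemma 2.2].

**Lemma 2.2.** *From a strongly recursive index of a tree $T$ and a string $\sigma$, one can effectively obtain a program that computes $f$ whenever $f$ is isolated on $T$ above $\sigma$.*

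**Proof.** Let $f$ be isolated above $\sigma$. For $k\ge|\sigma|$, let $L_k$ be the set of extensions of $\sigma$ in $T$ of length $k$. These finite sets can be computed one after another: for each $\tau\in L_k$, find $z$ with $\tau z\notin\mathrm{Cl}[T]$ and test the strings $\tau y$ with $y<z$.

On input $x$, the program searches for $k>x$ such that all strings in $L_k$ have the same value at $x$, and outputs this value. The value is $f(x)$, because $L_k$ contains a prefix of $f$. The search ends, since otherwise König's Lemma would give a function on $T$ that extends $\sigma$ and differs from $f$ at $x$. □

The second fact leads from programs to trees.

**Definition 2.3.** A *predictor* is a partial recursive map $p$ from strings to $\mathbb N\cup\{-1\}$. A string $\tau a$ is an *error* of $p$ if $p(\tau)$ is defined and differs from $a$. The *time* of this error is the number of steps in the computation of $p(\tau)$. For a string $\sigma$, let

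$$T_p(\sigma)=\{\rho:\ \rho\text{ is compatible with }\sigma,\text{ and every error }\eta\text{ with }\sigma\prec\eta\preceq\rho\text{ has time}>\|\rho\|\}.$$

This set is a tree, because passing to a prefix does not increase the norm. Note that the prediction $-1$ is always wrong.

**Lemma 2.4.** *Fix a predictor $p$ and let $T=T_p(\sigma)$.*

(a) *A strongly recursive index of $T$ can be computed from $\sigma$.*

(b) *A function $f$ is on $T$ if and only if $\sigma\prec f$ and no longer prefix of $f$ is an error.*

(c) *If $f$ is on $T$, $\sigma\preceq\sigma'\prec f$, and $p(\tau)$ is defined whenever $\sigma'\preceq\tau\prec f$, then $f$ is isolated on $T$ above $\sigma'$.*

**Proof.** (a) Membership in $T$ is decided by bounded simulation. To decide $\mathrm{Cl}[T]$, suppose that $\tau z\notin T$ but $\tau y\in T$ for some $y>z$. If $|\tau|<|\sigma|$, then $y=\sigma(|\tau|)$. Otherwise $\sigma\preceq\tau$, and $\tau z$ is excluded by an error of time at most $\|\tau z\|<\|\tau y\|$. This error does not exclude $\tau y$, so it is $\tau z$ itself. Thus $p(\tau)$ converges within $\|\tau z\|$ steps, and $\tau y\in T$ forces $y=p(\tau)$. In either case at most one candidate $y>z$ has to be tested, and it is found by a bounded computation.

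(b) This holds because the norms of the prefixes of $f$ are unbounded.

(c) Let $\sigma'\preceq\tau\prec f$. By (b), $p(\tau)=f(|\tau|)$, so every $\tau a$ with $a\ne f(|\tau|)$ is an error. A node of $T$ extending any of these errors has norm less than the running time of $p(\tau)$. Hence the part of $T$ that leaves $f$ at $\tau$ is finite. As this holds for each such $\tau$, the tree is finitely branching above $\sigma'$ and has no branch through $\sigma'$ other than $f$. □

## 3. One construction for the basic models

The following statement comprises Theorems 3.1, 3.2 and 3.3 of [7].

**Theorem 3.1** (Merkle and Stephan [7]). *A class $\mathcal S$ of functions is in FIN, EX or BC, respectively, if and only if there is a uniformly strongly recursive sequence of trees $T_0,T_1,\dots$ such that each $f\in\mathcal S$ satisfies the corresponding condition below for some $n$.*

- FIN: *$f$ is isolated on $T_n$ above $\lambda$, and $f(0)\dots f(m)\notin T_m$ for all $m\ne n$.*
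- EX: *$f$ is isolated on $T_n$ above $\lambda$, and $f$ is on no $T_m$ with $m\ne n$.*
- BC: *$f$ is isolated on $T_n$, and $f$ is on no $T_m$ with $m\ne n$.*

*Moreover, the sequence can be chosen so that every function, in $\mathcal S$ or not, is on $T_n$ for at most one $n$.*

**Proof.** ($\Leftarrow$): On input $\rho$, look for the least $k<|\rho|$ with $\rho\in T_k$, and output ? if there is none. Otherwise output the program of Lemma 2.2 for $(T_k,\lambda)$ in the cases FIN and EX, and for $(T_k,\rho)$ in the case BC.

Let $f\in\mathcal S$ and let $n$ be as in the theorem. On all sufficiently long prefixes of $f$ we have $k=n$, and the program computes $f$. For FIN and EX this program depends only on $n$. For FIN, no $k\ne n$ is ever selected, because $k<|\rho|$ implies that $\rho$ extends $f(0)\dots f(k)\notin T_k$.

($\Rightarrow$): Let $M$ learn $\mathcal S$. For BC, put $C=\{\lambda\}$. For FIN and EX, let $C$ be the set of strings at which $M$ changes its mind: $\tau a\in C$ if $M(\tau a)\ne M(\tau)$, and $\lambda\in C$ if $M(\lambda)\ne{?}$. Reading $\varphi_?$ as the nowhere defined function, let

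$$p(\tau)=\begin{cases}-1&\text{if }\tau\in C,\\ \varphi_{M(\tau)}(|\tau|)&\text{otherwise.}\end{cases}$$

The errors of $p$ form an r.e. set. Enumerate them without repetition, at most one per step, and so slowly that a string listed at step $n$ has length at most $n$. If a string $\sigma_n$ is listed at step $n$, put $T_n=T_p(\sigma_n)$. Otherwise put $T_n=\emptyset$.

By Lemma 2.4(a), this sequence is uniformly strongly recursive. By Lemma 2.4(b), a function is on $T_n$ exactly when $\sigma_n$ is the longest error among its prefixes. So no function is on two of the trees.

Let $f\in\mathcal S$. Some prefix of $f$ is in $C$, so some prefix of $f$ is an error. On the other hand, $p(\tau)=f(|\tau|)$ for almost all $\tau\prec f$. Hence $f$ has a last error $\sigma_n$, and by Lemma 2.4(c) it is isolated on $T_n$. This settles BC.

For EX and FIN, let $\tau$ be the last prefix of $f$ in $C$. Then $p$ errs at $\tau$ and is defined and correct at all longer prefixes of $f$. So $\sigma_n=\tau f(|\tau|)$, and by Lemma 2.4(c), $f$ is isolated above $\sigma_n$. Every node of $T_n$ is compatible with $\sigma_n$, so $f$ is isolated above $\lambda$. This settles EX.

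For FIN, $M$ outputs ? before $\tau$, so $p$ is undefined there and $\sigma_n$ is the only error along $f$. If $m\ne n$ and $T_m\ne\emptyset$, then $\sigma_m\not\prec f$ and $|\sigma_m|\le m$. Hence $f(0)\dots f(m)$ is incompatible with $\sigma_m$ and is not in $T_m$. □

## 4. Application to teams

A class is in $[m,n]\mathrm{EX}$ if there are $n$ learners such that each member of the class is EX-learned by at least $m$ of them. The definition of $[m,n]\mathrm{BC}$ is analogous. For completeness we include the deduction, due to Merkle and Stephan, of the characterization of these models.

**Corollary 4.1** (Merkle and Stephan [7, Theorem 5.3]). *Let $m\le n$. A class $\mathcal S$ is in $[m,n]\mathrm{BC}$ if and only if, for some uniformly strongly recursive sequence of trees, each $f\in\mathcal S$ is on at most $n$ of the trees and is isolated on at least $m$ of them. The same holds for $[m,n]\mathrm{EX}$ with "isolated above $\lambda$" in place of "isolated".*

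**Proof.** ($\Leftarrow$): For $j=1,\dots,n$, let learner $j$ act as in the proof of Theorem 3.1, but select the $j$th smallest $k<|\rho|$ with $\rho\in T_k$. If $f$ is on exactly the trees with indices $k_1<\dots<k_l$, where $l\le n$, then each learner $j\le l$ eventually always selects $k_j$. So at least $m$ learners succeed.

($\Rightarrow$): For each member of the team, apply Theorem 3.1, including its last assertion, to the class learned by that member. Interleave the $n$ resulting sequences. □

## 5. Additional information

We now prove Theorem 8.1 of [7], with $\mathcal S\notin\mathrm{EX}$ strengthened to $\mathcal S\notin\mathrm{BC}$. The proof uses none of the preceding results.

**Theorem 5.1.** *There are a class $\mathcal S\notin\mathrm{BC}$ of recursive $\{0,1\}$-valued functions and a machine $M$ with the following property. Whenever $f\in\mathcal S$ is isolated on a tree with strongly recursive index $e$, the guesses of $M$ on $e,f(0),f(1),\dots$ converge to a single index of $f$.*

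**Proof.** Let $U_e$ be the tree with strongly recursive index $e$, and let $U_e=\emptyset$ if there is no such tree. We need one observation.

$(*)$ *For every tree $U$, every binary string $\sigma$ has a binary extension $\tau$ such that no $\{0,1\}$-valued function extending $\tau$ is isolated on $U$.*

Indeed, if $\tau=\sigma$ does not work, then some $\{0,1\}$-valued $g\succ\sigma$ is isolated on $U$. Choose $\rho$ with $\sigma\preceq\rho\prec g$ such that $g$ is the only function on $U$ extending $\rho$. Let $\tau$ be $\rho$ followed by the bit $1-g(|\rho|)$. Then no function on $U$ extends $\tau$.

Let $p_0,p_1,\dots$ be an effective list of all predictors. For each $i$, start with $\sigma=0^i1$ and repeat the following step.

> Search, by dovetailing, for a binary string $\tau\succeq\sigma$ on which $p_i$ converges. When one is found, replace $\sigma$ by $\tau a$, where $a$ is the least bit different from $p_i(\tau)$.

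Let $\psi_i$ be the union of the successive strings $\sigma$. It is a partial recursive function, and an index for it can be computed from $i$. Define $f_i$ as follows.

- *Case 1: every search ends.* Then $\psi_i$ is total, and we put $f_i=\psi_i$.
- *Case 2: some search does not end.* Then $\psi_i$ is a finite string $\sigma$. Starting from $\sigma$, apply $(*)$ successively to the trees $U_e$ with $e<|\sigma|$. Let $\tau$ be the resulting string and put $f_i=\tau0^\infty$.

Let $\mathcal S=\{f_i:i\in\mathbb N\}$. The choice of $f_i$ need not be effective in $i$, but each $f_i$ is recursive and begins with $0^i1$.

First we show that $\mathcal S\notin\mathrm{BC}$. Suppose that $N$ BC-learns $\mathcal S$, and choose $i$ such that $p_i$ is the predictor $\rho\mapsto\varphi_{N(\rho)}(|\rho|)$. Then $p_i(\rho)=f_i(|\rho|)$ for almost all $\rho\prec f_i$. But in Case 1, $p_i$ is wrong on infinitely many prefixes of $f_i$, and in Case 2 it is undefined on almost all of them. This is a contradiction.

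Second we define $M$. Given $e$ and $\rho$, it outputs ? unless $\rho$ begins with some $0^i1$, and in that case it acts as follows.

> If $\psi_i(e)$ converges within $|\rho|$ steps, output the index of $\psi_i$. Otherwise output an index of $\rho0^\infty$, computed from $\rho$ with its trailing zeros deleted.

Let $f_i$ be isolated on $U_e$. In Case 1, $\psi_i(e)$ converges, so $M$ settles on the index of $\psi_i=f_i$. In Case 2, the choice of $f_i$ gives $e\ge|\sigma|$, so $\psi_i(e)$ diverges. Since $f_i$ is almost everywhere zero, $M$ again settles on one index of $f_i$. □

**Remark 5.2.** The machine $M$ never runs the program $e$, and the proof uses no effectiveness of the trees $U_e$. Hence, for every sequence of trees $U_0,U_1,\dots$, the same machine learns some class outside BC in the sense of EX when it is given any $e$ such that the target is isolated on $U_e$.
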